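\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\idm}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\def\<{\langle}
\def\>{\rangle}

\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{\bf Lindblad operators obeying detailed balance with few jump operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how close to one another the relaxation rates of an $N$-level Lindblad operator can be if it obeys
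detailed balance and has only $R$ jump operators. For every faithful stationary state $\sigma$ and every $R\ge2$
we determine, up to universal constant factors, the least ratio $\Gamma_{\max}/\Gamma_{\min}$ compatible with
detailed balance in the KMS sense. It is an explicit function of the eigenvalues of $\sigma$. We prove the lower
bound and construct generators which attain it. Two jump operators give a bounded ratio for equally spaced levels,
uniformly in the dimension and the temperature. For $m$ independent identical qubits at a fixed, finite and positive
temperature the optimal ratio is of order $1+m/\log^2R$. Davies generators, which obey the stronger GNS condition,
can need many more jump operators. If $\sigma$ has an eigenvalue $p$ of multiplicity $M$ and no other resonances,
they have no gap for $R<2(N-M)$, and their optimal ratio is of order $1+M(1-Mp)/R$ once $R$ exceeds a universal
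multiple of $N-M+1$.
\end{abstract}

\section{Introduction}

A classical Markov process with transition rates $W_{ij}$ obeys detailed balance with respect to a probability
vector $\mathbf p=(p_1,\dots,p_N)$ if $W_{ij}p_j=W_{ji}p_i$. Its relaxation rates are then real. They are all equal
for $W_{ij}=p_i$, which uses every possible transition. The theory of expanders and sparse graphs shows that a
number of transitions proportional to $N$ already keeps all rates within a constant factor of each other \cite{BSS}.

Quantum Markovian evolution is generated by a Lindblad operator \cite{GKS,L},
\begin{equation}\label{GKLS}
 \cL(\rho)=-\ii[H,\rho]+\sum_{\alpha=1}^{R}\Big(L_\alpha\rho L_\alpha^\dagger
 -\frac12\{L_\alpha^\dagger L_\alpha,\rho\}\Big).
\end{equation}
The least number $R$ of jump operators in such a representation is called the \emph{rank} of $\cL$. Quantum detailed
balance with respect to a state $\sigma$ has two standard versions, recalled in Section~\ref{sec:quantum}. The GNS
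version \cite{Alicki} defines the Davies generators. The weaker KMS version \cite{FU} is the one used in recent
quantum Gibbs samplers \cite{CKG,DLL}. In both cases the eigenvalues of $\cL$ are $0$ and $N^2-1$ further real
numbers $-\Gamma_a$. Their spread is measured, independently of the unit of time, by
\begin{equation}\label{kappa}
 \kappa(\cL)=\Gamma_{\max}/\Gamma_{\min}\in[1,\infty],
\end{equation}
with $\kappa=\infty$ if $\Gamma_{\min}=0$. This is the relaxation time in units of the shortest time scale of the
dynamics.

Tarnowski, Chru\'sci\'nski, Denisov and \.Zyczkowski \cite{TCDZ} introduced ensembles of random Davies generators for
maximally mixed, non-degenerate and partially degenerate stationary states. Each ensemble uses $N^2$ jump operators.
For nearly uniform $\sigma$ their random matrix models place the rates in a narrow band. For other non-degenerate
states the rates spread like the inverse eigenvalues of $\sigma$. The dependence on the rank is among the problems
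raised at the end of that work. The same authors later studied ensembles of variable rank, mainly for
$\sigma=\idm/N$ \cite{faces}. It is natural to ask what the best ensemble could achieve: how small can $\kappa$ be for
a given $\sigma$ and a given $R$?

The answer is known in two extreme cases. At full rank the generator $\rho\mapsto\sigma\tr\rho-\rho$ has $\kappa=1$;
see Ref.~\cite{boost} for this optimum and for numerical optimization over prescribed jump operators. For
$\sigma=\idm/N$, quantum expanders give bounded $\kappa$ at bounded rank \cite{Hastings,HH,LY}. For general $\sigma$
the closest results known to us concern entanglement. Anshu, Harrow and Soleimanifar \cite{AHS}, building on the rank
counting used for area laws \cite{ALV}, bound the spread of the Schmidt coefficients of a gapped ground state. Such
arguments give necessary conditions for a small $\kappa$. Quantum Cheeger inequalities \cite{WW} estimate the gap of
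a generator which is already given. A related classical problem is that of the fastest mixing chain on a graph
\cite{BDX}.

In this paper we solve the problem up to universal constant factors for KMS detailed balance, for all faithful
$\sigma$ and all $R\ge2$. Order the eigenvalues of $\sigma$ decreasingly and regard the total weight of those with
indices between $n$ and $Rn$ as a conductance. Theorem~\ref{thm:main} states that the optimal $\kappa$ is obtained by
connecting such conductances in series. The lower bound holds in particular for every Davies generator. The matching
construction starts from the jump operators $S_{ij}p_j^{-1/2}|i\>\<j|$ of Ref.~\cite{TCDZ} and adds many of them
coherently. The KMS condition allows this, while the GNS condition allows it only for equal Bohr frequencies. We
quantify this difference too. For the three classes of states in Ref.~\cite{TCDZ}, where one eigenvalue has
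multiplicity $M$, Theorem~\ref{thm:davies} gives the order of the optimal $\kappa$ among Davies generators. It leaves
out only the ranks between $2(N-M)$ and a universal multiple of $N-M+1$.

Sections~\ref{sec:classical} and \ref{sec:quantum} introduce the classical and the quantum notions. The main theorem
is proved and illustrated in Section~\ref{sec:KMS}. Davies generators are treated in Section~\ref{sec:Davies}, and
open problems are listed in Section~\ref{sec:concl}. Appendix~\ref{app:tools} states three known results on which the
constructions rely. Appendices~\ref{app:B}--\ref{app:two} contain the remaining proofs. We write $x\lesssim y$ if
$x\le Cy$ with a universal constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

\section{Classical detailed balance and the resistance of a state}\label{sec:classical}

Throughout, $N\ge2$ and $\sigma=\sum_ip_i|i\>\<i|$ with $p_1\ge\dots\ge p_N>0$. We put $p_i=0$ for $i>N$ and
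$E_{ij}=|i\>\<j|$.

Rates obeying detailed balance have the form $W_{ij}=c_{ij}/p_j$, with symmetric \emph{conductances} $c_{ij}\ge0$.
The smallest and the largest relaxation rate are the extreme values of $\cE_c(f)/\Var(f)$, where
\begin{equation}
 \cE_c(f)=\sum_{i<j}c_{ij}|f_i-f_j|^2,\qquad \Var(f)=\min_{a\in\mathbb C}\sum_ip_i|f_i-a|^2 .
\end{equation}
For an integer $R\ge2$ let
\begin{equation}
 F(n)=p_1+\dots+p_n,\qquad w_R(n)=F(Rn)-F(n).
\end{equation}

\begin{Def}
The resistance of $\sigma$ at rank $R$ is
\begin{equation}\label{BR}
 B_R(\sigma)=1+\max\Big[\min\{F(n_1),\,1-F(n_k)\}\sum_{j=1}^k\frac1{w_R(n_j)}\Big].
\end{equation}
The maximum is over all $k\ge1$ and all integers $1\le n_1<\dots<n_k<N$ with $n_{j+1}\ge Rn_j$.
\end{Def}

The windows $(n_j,Rn_j]$ in \eqref{BR} are disjoint. The sum is their resistance in series, and the prefactor is the
probability which has to pass through them. The expression resembles Muckenhoupt's constant in the Hardy inequality,
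see Appendix~\ref{app:tools}.

\begin{Prop}\label{prop:B}
Let $\delta_R=\min_{1\le n<N}w_R(n)/\min\{F(n),1-F(n)\}$. Then
\begin{enumerate}[label=(\roman*)]
\item $B_b\le2\lambda(2+\log_2\lambda)B_R$ whenever $2\le b\le R\le\lambda b$;
\item $B_R\ge\min\{F(n),1-F(n')\}\,\big(\log_R(n'/n)\big)^2$ for $1\le n\le n'<N$;
\item $\delta_R^{-1}\le B_R-1\le3\delta_R^{-2}$;
\item $B_R\le2+2p_1/\big((R-1)p_N\big)$.
\end{enumerate}
\end{Prop}

These elementary facts are verified in Appendix~\ref{app:B}.

\section{Quantum detailed balance}\label{sec:quantum}

Let $\cL^\ddag$ be the dual of $\cL$ for the Hilbert--Schmidt product $\<X,Y\>=\tr X^\dagger Y$. We write $\|X\|_2$
for the Hilbert--Schmidt norm and $\|\cdot\|$ for operator norms.

\begin{Def}
A Lindblad operator is a \emph{KMS generator} for $\sigma$ if $\cL^\ddag$ is Hermitian for the product
$\tr(\sigma^{1/2}X^\dagger\sigma^{1/2}Y)$. It is a \emph{Davies generator} for $\sigma$ if $\cL^\ddag$ is Hermitian
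for the GNS product $\tr(\sigma X^\dagger Y)$. The infimum of $\kappa(\cL)$ over generators of rank at most $R$ is
denoted by $\kappa_R^{\rm KMS}(\sigma)$ and $\kappa_R^{\rm Dav}(\sigma)$, respectively.
\end{Def}

As in the ensembles of Ref.~\cite{TCDZ}, we do not add a free Hamiltonian evolution, so the spectrum is real.

We use the following known facts \cite{Alicki,CM}. Every Davies generator is a KMS generator. It has a representation
\eqref{GKLS} with $H=0$ and with traceless, mutually orthogonal jump operators such that
\begin{equation}\label{Bohr}
 \sigma L_\alpha\sigma^{-1}=e^{-\omega_\alpha}L_\alpha ,
\end{equation}
where the non-zero Bohr frequencies occur in pairs $\pm\omega$. Since these jump operators are traceless and linearly
independent, their number is the rank.

Put $D=\sigma^{1/2}$ and $d_i=\sqrt{p_i}$. To a Lindblad operator we associate the map
\begin{equation}\label{T}
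 T(X)=-\sigma^{-1/4}\cL(\sigma^{1/4}X\sigma^{1/4})\sigma^{-1/4}
 =GX+XG^\dagger-\sum_{\alpha=1}^RA_\alpha XA_\alpha^\dagger ,
\end{equation}
where $A_\alpha=\sigma^{-1/4}L_\alpha\sigma^{1/4}$ and
$G=\sigma^{-1/4}(\ii H+\frac12\sum_\alpha L_\alpha^\dagger L_\alpha)\sigma^{1/4}$. The KMS condition says that $T$ is
Hermitian. In that case $T\ge0$ and $T(D)=0$. The rates $\Gamma_{\min}$ and $\Gamma_{\max}$ are the extreme values of
$\cE(X)=\<X,TX\>$ on unit vectors orthogonal to $D$.

For a vector $f$ write $fD=\sum_if_id_iE_{ii}$. The Hermitian matrix $\<E_{ii}D,T(E_{jj}D)\>$ has zero row sums, and
its off-diagonal entries are $-c_{ij}$, where $c_{ij}=p_j\sum_\alpha|\<i|L_\alpha|j\>|^2$. Hence
\begin{equation}\label{Poincare}
 \Gamma_{\min}\Var(f)\le\cE(fD)=\cE_c(f),\qquad \sum_{j\ne i}c_{ij}=\cE(E_{ii}D)\le\Gamma_{\max}\,p_i .
\end{equation}

The next construction is a special case of the known form of KMS generators \cite{FU,CKG,DLL}.

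\begin{Prop}\label{prop:single}
Let $S$ be a real symmetric matrix. Put
\[
 L=S\sigma^{-1/2},\qquad A=\sigma^{-1/4}S\sigma^{-1/4},\qquad
 G_{ij}=\frac{\sqrt{d_id_j}}{d_i+d_j}\,(L^\dagger L)_{ij}.
\]
Then $T_S(X)=GX+XG-AXA$ corresponds to a KMS generator with the single jump operator $L$, and
$0\le T_S\le2\|L\|^2$. If $S^2$ is diagonal, then $H=0$.
\end{Prop}

\begin{proof}
The map $T_S$ is Hermitian and corresponds to $\cL(\rho)=L\rho L^\dagger-K\rho-\rho K^\dagger$, where
$K_{ij}=\frac{d_i}{d_i+d_j}(L^\dagger L)_{ij}$. Since $K+K^\dagger=L^\dagger L$, this has the form \eqref{GKLS}. If
$S^2$ is diagonal, then $K=\frac12L^\dagger L$. The Cauchy matrix $\sqrt{d_id_j}/(d_i+d_j)$ is positive semidefinite
with diagonal $\frac12$, so $\|G\|\le\frac12\|L\|^2$. Finally, $A$ is Hermitian and similar to $L$, so
$\|A\|\le\|L\|$.
\end{proof}

We denote the quadratic form of $T_S$ by $\cE_S$.

\section{Optimal KMS generators of a given rank}\label{sec:KMS}

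\begin{Theorem}\label{thm:main}
There is a universal constant $C$ such that, for every $N\ge2$, every faithful state $\sigma$ of size $N$ and every
integer $R\ge2$,
\begin{equation}
 \frac1{111}\,B_R(\sigma)\le\kappa_R^{\rm KMS}(\sigma)\le C\,B_R(\sigma).
\end{equation}
If $R$ exceeds a universal constant, the upper bound is achieved by a generator with $H=0$.
\end{Theorem}

One jump operator is not enough in general. For $\sigma=\idm/N$ a KMS generator of rank one is
$-\frac12[L,[L,\cdot\,]]$ with $L=L^\dagger$, and it has at least $N$ zero eigenvalues.

\subsection{The lower bound}\label{sec:lower}

Let $\cL$ be a KMS generator of rank at most $R$, with $\kappa<\infty$ and $\Gamma_{\max}=1$. We use only three
properties of $T$ besides $T(D)=0$:
\begin{equation}\label{three}
 0\le T\le1,\qquad \Var(f)\le\kappa\,\cE(fD),\qquad \rank T(X)\le(R+2)\rank X .
\end{equation}
By von Neumann's trace inequality, if $\rank Y\le m$ and $s_1\ge s_2\ge\dots$ are the singular values of $X$, then
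\begin{equation}\label{vN}
 |\<X,Y\>|\le(s_1^2+\dots+s_m^2)^{1/2}\,\|Y\|_2 .
\end{equation}

\emph{One window.} Let $n<N$ and $X=gD$, where $0\le g_i\le1$, $g_i=0$ for $i\le n$ and $g_i=1$ for $i\ge2n$. Since
$TX=-T(D-X)$, we have
\begin{equation}\label{rankTX}
 \rank TX\le2n(R+2)\le4Rn .
\end{equation}
The $p_i$ decrease, so the $4Rn$ largest squared singular values of $X$ sum to at most
\[
 F(n+4Rn)-F(n)\le\frac{4R}{R-1}\,w_R(n)\le8w_R(n).
\]
From $T^2\le T$ and \eqref{vN} we get $\|TX\|_2^2\le\cE(X)\le\sqrt{8w_R(n)}\,\|TX\|_2$. Therefore
\begin{equation}\label{window}
 \|TX\|_2^2\le\cE(X)\le8w_R(n).
\end{equation}

\emph{Two windows.} Fix $n_1,\dots,n_k$ as in \eqref{BR}. Write $w_j=w_R(n_j)$ and $\eta=\min\{F(n_1),1-F(n_k)\}$.
A jump operator may connect indices which are arbitrarily far apart, so we have to show that it cannot bypass many
windows at once. For this purpose we use linear ramps,
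\[
 X_j=g^{(j)}D,\qquad g^{(j)}_i=\min\{1,(i-n_j)_+/n_j\}.
\]
Monotonicity of $p_i$ gives $n_jg_i^{(j)}p_i\le F(2n_j)-F(n_j)\le w_j$. Thus every squared singular value of $X_j$
is at most $w_j/n_j$. For $j<l$, Eqs.~\eqref{vN}--\eqref{window} now yield
\begin{equation}\label{cross}
 |\<X_l,TX_j\>|\le\Big(4Rn_j\frac{w_l}{n_l}\Big)^{1/2}(8w_j)^{1/2}\le\sqrt{32}\;2^{-(l-j-1)/2}\sqrt{w_jw_l}.
\end{equation}

\emph{All windows.} Put $f=\sum_{j<k}g^{(j)}/w_j$ and $\Omega=\sum_{j<k}1/w_j$. By \eqref{window}, \eqref{cross} and
$2/\sqrt{w_jw_l}\le1/w_j+1/w_l$,
\[
 \cE(fD)\le\Big(8+\frac{2\sqrt{32}}{1-2^{-1/2}}\Big)\Omega\le47\,\Omega .
\]
The vector $f$ vanishes for $i\le n_1$ and equals $\Omega$ for $i>n_k$. Hence $\Var(f)\ge\eta\Omega^2/2$, and
$\eta\Omega\le94\kappa$. For the last window let $g$ be the indicator of $\{i>n_k\}$. Then $\Var(g)\ge\eta/2$, and
\eqref{window} gives $\eta/w_k\le16\kappa$. Altogether $B_R\le1+110\kappa\le111\kappa$. \qed

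\subsection{Jump operators built from permutations}

Call a matrix \emph{elementary} if it has the form $S=\sum_is_iE_{\tau i,i}$, where $\tau$ is an involution of
$\{1,\dots,N\}$ and $s_i=s_{\tau i}$ are real. Its \emph{rates} are $r_i=s_i^2/p_i$. The matrix $S^2$ is diagonal, so
the generator of Proposition~\ref{prop:single} has $H=0$. The map $T_S$ preserves the diagonal matrices and the
matrices with zero diagonal. With $a_i=s_i/\sqrt{d_id_{\tau i}}$ and $x_{ij}=X_{ij}/\sqrt{d_id_j}$, its form is
\begin{align}
 \cE_S(X)&=\sum_{i,j}\Big(\frac{r_i+r_j}2|X_{ij}|^2-a_ia_j\overline{X_{\tau i,\tau j}}X_{ij}\Big)\label{form1}\\
 &=\frac12\sum_{i,j}(\sqrt{r_i}-\sqrt{r_j})^2|X_{ij}|^2
 +\frac12\sum_{i,j}|s_is_j|\,\big|x_{ij}-\sgn(s_is_j)\,x_{\tau i,\tau j}\big|^2 .\label{form2}
\end{align}
Here we used $|s_is_j||x_{ij}|^2=\sqrt{r_ir_j}|X_{ij}|^2$. On diagonal matrices this is the classical form with the
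conductance $s_i^2$ on each pair $\{i,\tau i\}$.

\begin{Prop}\label{prop:rows}
Let $S$ be elementary and let $u_i=(\sum_j|X_{ij}|^2)^{1/2}$. Then
\[
 \tfrac12\,\cE_S(\Diag u)\le\cE_S(X)\le\sum_{i,j}(r_i+r_j)|X_{ij}|^2 .
\]
\end{Prop}

\begin{proof}
The second term of \eqref{form2} is at most $2\sum_{i,j}\sqrt{r_ir_j}|X_{ij}|^2$, which gives the upper bound. Let
$u'_j$ be the norms of the columns of $X$. In \eqref{form1} use $|a_ia_j|\le(a_i^2+a_j^2)/2$, and then the
Cauchy--Schwarz inequality along rows and along columns. This gives
\[
 2\cE_S(X)\ge\sum_i(r_iu_i^2-a_i^2u_iu_{\tau i})+\sum_j(r_ju_j'^2-a_j^2u'_ju'_{\tau j})
 =\cE_S(\Diag u)+\cE_S(\Diag u').\qedhere
\]
\end{proof}

Related comparisons between coherences and populations are known for Davies generators \cite{Temme,Basso}.

Next we need a bounded number of jump operators which equilibrate a given set of indices. Combining permutations with
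one matrix of signs is an idea of Hastings and Harrow \cite{HH}, which we adapt to unequal $p_i$. Let
$I\subset\{1,\dots,N\}$ be non-empty and $0<q\le\min_{i\in I}p_i$. Take the $k_0$ involutions $\tau$ of $I$ provided
by Kassabov's theorem (Appendix~\ref{app:tools}), and signs $\theta_i=\pm1$ with $|\sum_{i\in I}\theta_i|\le1$. The
\emph{mixer on $I$ with weight $q$} consists of the $k_0+1$ elementary matrices
\begin{equation}
 \sqrt q\sum_{i\in I}E_{\tau i,i},\qquad \sqrt q\sum_{i\in I}\theta_iE_{ii}.
\end{equation}
Each has the rates $r_i=q/p_i\le1$ on $I$ and $r_i=0$ elsewhere. Let $\cE_I$ be the sum of their forms, and let
$\<f\>_I$ be the arithmetic mean of $f$ over $I$.

\begin{Prop}\label{prop:mixer}
For every vector $f$ and every matrix $X$ with zero diagonal,
\[
 q\sum_{i\in I}|f_i-\<f\>_I|^2\lesssim\cE_I(fD),\qquad
 \sum_{i\in I}\frac q{p_i}\sum_{j=1}^N|X_{ij}|^2\lesssim\cE_I(X).
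\]
\end{Prop}

\begin{proof}
The first bound follows from \eqref{form2} and from \eqref{Kassabov}, applied to the action of permutations on $I$.

If $|I|\ge2$, permutations also act transitively on ordered pairs $i\ne j$ in $I$. Let $\<x\>$ be the mean of
$x_{ij}$ over these pairs. The same two formulas give $q\sum_{i\ne j}|x_{ij}-\<x\>|^2\lesssim\cE_I(X)$. The matrix of
signs gives $2q\sum_{\theta_i\ne\theta_j}|x_{ij}|^2\le\cE_I(X)$. At least half of the pairs have
$\theta_i\ne\theta_j$, so $q|I|(|I|-1)|\<x\>|^2\lesssim\cE_I(X)$. Consequently
\[
 \sum_{i,j}\sqrt{r_ir_j}\,|X_{ij}|^2=q\sum_{i,j\in I}|x_{ij}|^2\lesssim\cE_I(X).
\]
This is trivially true for $|I|=1$ as well. Since $r_i+r_j=(\sqrt{r_i}-\sqrt{r_j})^2+2\sqrt{r_ir_j}$, the first term
of \eqref{form2} completes the proof.
\end{proof}

\subsection{Generators which attain the bound}

Arrange the indices in a binary tree, in which the parent of $i$ is $\lfloor i/2\rfloor$. Its \emph{layers} are
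$I_s=\{2^s,\dots,2^{s+1}-1\}$, $s\ge0$. A layer is \emph{complete} if $2^{s+1}-1\le N$. Put
\begin{equation}
 q_s=p_{2^{s+1}-1},\qquad \mu_s=2^sq_s .
\end{equation}
The idea is to carry probability along the tree to a few layers near the median of $\mathbf p$, and to place mixers
on those layers only. The first task is classical.

\begin{Prop}\label{prop:tree}
Let $b=2^\ell$ with an integer $\ell\ge1$. There are conductances $c_{ij}$ on $\{1,\dots,N\}$ and a set $J_*$ of at
most $\ell$ complete layers with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The graph of non-zero conductances has degree at most $3b$, its edges join different layers, and
$\sum_jc_{ij}\le6p_i$.
\item For every real $f$,
\[
 \sum_ip_if_i^2\lesssim B_b(\sigma)\Big(\cE_c(f)+\sum_{s\in J_*}q_s\sum_{i\in I_s}f_i^2\Big).
\]
\item For every real $f$ there is a real $a$ with $\sum_{s\in J_*}\mu_s(\<f\>_{I_s}-a)^2\le\cE_c(f)$.
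\end{enumerate}
\end{Prop}

To reach the smallest ranks we also merge a bounded number of jump operators into two.

\begin{Prop}\label{prop:two}
Let $S_1,\dots,S_m$ be elementary matrices with rates at most $6$. Suppose that non-zero entries of different
$S_\alpha$ at the same position have equal moduli. Then there is a KMS generator of rank at most two whose form
$\cE'$ satisfies
\[
 C_m^{-1}\sum_\alpha\cE_{S_\alpha}(X)\le\cE'(X)\le C_m\|X\|_2^2 ,
\]
where $C_m$ depends only on $m$.
\end{Prop}

These two propositions are proved in Appendices~\ref{app:tree} and \ref{app:two}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $b=2^\ell$. Split the graph of Proposition~\ref{prop:tree} greedily into at most $6b$ matchings. Each matching
defines an elementary matrix with the entries $\sqrt{c_{ij}}$. For every $s\in J_*$ add the mixer on $I_s$ with weight
$q_s$. Let $T$ be the sum of all the maps $T_S$, and let $\cE$ be its form.

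Put $k_1=k_0+7$. The generator has $H=0$ and at most $k_1b$ jump operators. The rates at each index sum to at most
$k_1$, so $\Gamma_{\max}\le2k_1$ by Proposition~\ref{prop:rows}. We bound $\Gamma_{\min}$ on the two invariant
subspaces separately.

\emph{Populations.} It suffices to consider $X=fD$ with real $f$. Take $a$ from Proposition~\ref{prop:tree}(iii). By
Proposition~\ref{prop:mixer},
\[
 \sum_{s\in J_*}q_s\sum_{i\in I_s}(f_i-a)^2
 =\sum_{s\in J_*}\Big(q_s\sum_{i\in I_s}(f_i-\<f\>_{I_s})^2+\mu_s(\<f\>_{I_s}-a)^2\Big)\lesssim\cE(fD).
\]
Proposition~\ref{prop:tree}(ii), applied to $f-a$, gives $\Var(f)\lesssim B_b\,\cE(fD)$.

\emph{Coherences.} Let $X$ have zero diagonal. Let $u_i$ be the norms of its rows and put $f_i=u_i/d_i$, so that
$\sum_ip_if_i^2=\|X\|_2^2$. Proposition~\ref{prop:rows} gives $\cE_c(f)\le2\cE(X)$. Proposition~\ref{prop:mixer} gives
$\sum_{s\in J_*}q_s\sum_{i\in I_s}f_i^2\lesssim\cE(X)$. Hence $\|X\|_2^2\lesssim B_b\,\cE(X)$ by
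Proposition~\ref{prop:tree}(ii).

Thus $\kappa\lesssim B_b$. If $R\ge2k_1$, choose $b$ with $R/(2k_1)<b\le R/k_1$. If $2\le R<2k_1$, choose $b=2$ and
apply Proposition~\ref{prop:two} with $m\le2k_1$. Its hypothesis holds because the matchings are disjoint and join
different layers, while the non-zero entries of a mixer lie in one layer and have a common modulus. In both cases we
obtain a generator of rank at most $R$ with $\kappa\lesssim B_b$, where $b\le R\le2k_1b$. Finally,
$B_b\lesssim B_R$ by Proposition~\ref{prop:B}(i).
\end{proof}

\subsection{Examples of stationary states}

\begin{Cor}\label{cor:examples}
Let $R\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $p_i\propto e^{-\beta\epsilon_i}$ with $\beta\ge0$ and arbitrary energies $\epsilon_i\in[0,1]$, then
$\kappa_R^{\rm KMS}\lesssim1+e^\beta/R$.
\item If the energies are equally spaced, then $\kappa_2^{\rm KMS}\lesssim1$ for all $N$ and all $\beta\ge0$.
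\item If $p_1=\frac12$ and $p_2=\dots=p_N$, then $\kappa_R^{\rm KMS}\asymp1+N/R$.
\item If $\sigma=\Diag(1-\vartheta,\vartheta)^{\otimes m}$ with $0<\vartheta<\frac12$, then $\kappa_R^{\rm KMS}$ is of
order $1+m/\log^2R$, with constants depending only on $\vartheta$.
\end{enumerate}
\end{Cor}

The corresponding resistances are evaluated in Appendix~\ref{app:B}. In case (iv), coupling each qubit to its own
bath gives $\kappa$ of order $m$, with a number of jump operators of order $m$. Two jump operators achieve the same
order. A bounded $\kappa$ is possible exactly when $\log R$ is at least of order $\sqrt m$.

\begin{Remark}
Proposition~\ref{prop:B}(ii) is a bound of the entanglement spread type \cite{AHS}, and the left inequality in (iii)
is a bottleneck bound of Cheeger type. Even together they can miss the true order. Let $N=2^h$, $R=2$ and
$p_i\propto\delta_{i1}+1/(h^2i)+1/N$. Both bounds are $O(h^2)$. However, each window with $n=2^j$, $j\le h/2$, has
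weight $O(h^{-2})$, and $F(n)$ tends to $\frac12$ there as $h\to\infty$. Hence $\kappa_2^{\rm KMS}\gtrsim h^3$.
\end{Remark}

After vectorization, $T$ is a Hamiltonian with the ground state $\psi=\sum_i\sqrt{p_i}\,|i\>|i\>$. The proof in
Section~\ref{sec:lower} did not use complete positivity, and \eqref{three} holds for every Hamiltonian below after a
shift and a rescaling. This gives a second form of Theorem~\ref{thm:main}.

\begin{Cor}
Let $R\ge2$. Consider the Hamiltonians
$h_1\otimes\idm+\idm\otimes h_2+\sum_{\alpha=1}^RV_\alpha\otimes V'_\alpha$ on $\mathbb C^N\otimes\mathbb C^N$ whose
unique ground state is $\psi$. The infimum of the ratio of their spectral width to their gap is $\asymp B_R(\sigma)$.
\end{Cor}

For a maximally entangled $\psi$ and a large enough constant $R$, a bounded ratio is known from quantum expanders
\cite{AHLNSV}.

\section{Davies generators of a given rank}\label{sec:Davies}

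Theorem~\ref{thm:main} gives $\kappa_R^{\rm Dav}\ge B_R/111$. Condition \eqref{Bohr} adds an obstruction of a
different kind, which depends on the coincidences among the Bohr frequencies.

\subsection{Arbitrary stationary state}

Define $N_{\rm eff}$ by $1/N_{\rm eff}=\sum_{i,j:\,p_i=p_j}p_ip_j$. It is the effective number of distinct eigenvalues.
It equals $1$ for $\sigma=\idm/N$ and $1/\tr\sigma^2$ for a non-degenerate state.

\begin{Prop}\label{prop:abelian}
For every faithful $\sigma$ and every $R\ge2$, one has
$\kappa_R^{\rm Dav}(\sigma)\ge\frac1{256}N_{\rm eff}^{4/R}$.
\end{Prop}

We adapt the argument which shows that abelian Cayley graphs are poor expanders \cite{AR,FMT}.

\begin{proof}
Assume $\kappa<\infty$, and let $\omega_1,\dots,\omega_k$ be the positive frequencies in \eqref{Bohr}. Then
$k\le R/2$. If $c_{ij}\ne0$, then $\log(p_i/p_j)$ is $0$ or one of the $\pm\omega_a$. Put
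$\phi(t)=|\sum_jp_j^{1+\ii t}|^2$. For $f_j=p_j^{\ii t}$, Eq.~\eqref{Poincare} gives
\[
 1-\phi(t)=\Var(f)\le\frac\kappa2\max_a|e^{\ii t\omega_a}-1|^2 ,
\]
where the maximum is $0$ if $k=0$. Divide the unit circle into $m=\lceil2\pi\sqrt\kappa\rceil\le8\sqrt\kappa$ equal
arcs. Let $t,t'$ be independent and uniform on $[0,t_0]$. By the Cauchy--Schwarz inequality, with probability at least
$m^{-k}$ the points $e^{\ii t\omega_a}$ and $e^{\ii t'\omega_a}$ share an arc for every $a$. On this event
$\phi(t-t')\ge\frac12$. The mean of $\phi(t-t')$ tends to $1/N_{\rm eff}$ as $t_0\to\infty$. Hence
$N_{\rm eff}\le2m^k\le2(64\kappa)^{R/4}$, and $2^{4/R}\le4$.
\end{proof}

For equally spaced levels with $1<p_1/p_N\le2$, a bounded $\kappa$ therefore requires a Davies generator of rank at
least of order $\log N$. A KMS generator of rank two suffices.

\subsection{Non-degenerate and partially degenerate stationary states}

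We say that $\sigma$ is \emph{of type $M$} if
\begin{enumerate}[label=(\roman*)]
\item an eigenvalue $p_\Lambda$ has multiplicity $M$, with index set $\Lambda$, and all other eigenvalues are simple;
\item different ordered pairs of distinct eigenvalues have different ratios.
\end{enumerate}
These are the states of Ref.~\cite{TCDZ}. A generic state is of type $1$, and $\idm/N$ is of type $N$.

\begin{Theorem}\label{thm:davies}
Let $\sigma$ be of type $M$. If $R<2(N-M)$, then $\kappa_R^{\rm Dav}(\sigma)=\infty$. There is a universal constant
$C_0$ such that, for $R\ge C_0(N-M+1)$,
\begin{equation}
 \kappa_R^{\rm Dav}(\sigma)\asymp1+\frac{M(1-Mp_\Lambda)}R .
\end{equation}
\end{Theorem}

\begin{proof}
Each pair of frequencies $\pm\omega$ in \eqref{Bohr} links just one pair of the $N-M+1$ eigenspaces of $\sigma$. If
$R<2(N-M)$, these links cannot connect all eigenspaces. Then $\Gamma_{\min}=0$ by \eqref{Poincare}.

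\emph{Lower bound.} Let $P=\sum_{i\in\Lambda}E_{ii}$ and $X=PD$. Since $TX=-T((\idm-P)D)$, Eq.~\eqref{T} gives
\[
 P\,(TX)\,P=\sum_\alpha PA_\alpha(\idm-P)DA_\alpha^\dagger P .
\]
By \eqref{Bohr}, each $PA_\alpha(\idm-P)$ has at most one non-zero column. The sum therefore has rank at most $R$, and
\eqref{vN} yields
\[
 \cE(X)=\<X,P(TX)P\>\le\sqrt{Rp_\Lambda}\,\|TX\|_2\le\sqrt{Rp_\Lambda\Gamma_{\max}\,\cE(X)} .
\]
Thus $\cE(X)\le Rp_\Lambda\Gamma_{\max}$. The indicator of $\Lambda$ has variance $Mp_\Lambda(1-Mp_\Lambda)$, so
$\kappa\ge M(1-Mp_\Lambda)/R$. Also $\kappa\ge1$.

\emph{Upper bound.} Choose $\Lambda'\subset\Lambda$ of size $m=\min\{M,\lfloor R/16\rfloor\}$, and put
$U=\Lambda'\cup\Lambda^c$. Let $f_U$ be the mean of $f$ over $U$ with weights proportional to $p_i$. The complete
graph on $U$ with the conductances $p_ip_j/\sum_{l\in U}p_l$ has the form $V(f)=\sum_{i\in U}p_i|f_i-f_U|^2$. By the
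sparsification theorem in Appendix~\ref{app:tools}, there are conductances $c$ on at most $4|U|$ edges with
$V\le\cE_c\le9V$. Testing on the indicator of $i$ shows that $\sum_jc_{ij}\le9p_i$. We take three families of jump
operators:
\begin{itemize}
\item $\sqrt{c_{ij}/p_j}\,E_{ij}$, for both orientations of every edge;
\item $E_{ii}$, for $i\notin\Lambda$;
\item those of the mixer on $\Lambda$ with weight $p_\Lambda$, which are Hermitian and commute with $\sigma$.
\end{itemize}
Each family defines a Davies generator of bounded norm which does not mix populations and coherences. There are at
most $8m+9(N-M)+k_0+1$ jump operators, which is at most $R$ if $C_0$ is large enough.

If $X$ has zero diagonal, the second family controls its rows outside $\Lambda$, and Proposition~\ref{prop:mixer}
controls its rows in $\Lambda$. Hence $\|X\|_2^2\lesssim\cE(X)$.

For $X=fD$ subtract a constant so that $\<f\>_\Lambda=0$. Then $\sum_{i\in\Lambda}p_i|f_i|^2\lesssim\cE(X)$ and
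$V(f)\le\cE(X)$. Comparing these two bounds on $\Lambda'$ gives $mp_\Lambda|f_U|^2\lesssim\cE(X)$. They also show that
$\sum_ip_i|f_i-g_i|^2\lesssim\cE(X)$, where $g$ equals $0$ on $\Lambda$ and $f_U$ elsewhere. Therefore
\[
 \Var(f)\lesssim\cE(X)+Mp_\Lambda(1-Mp_\Lambda)|f_U|^2\lesssim\Big(1+\frac{M(1-Mp_\Lambda)}m\Big)\cE(X).
\]
Either $m=M$ or $m\ge R/32$, and the claim follows in both cases.
\end{proof}

In the partially degenerate ensemble of Ref.~\cite{TCDZ} one has $p_\Lambda=1/N$, and so $M(1-Mp_\Lambda)\le N-M$. The
least rank at which a Davies generator has bounded $\kappa$ is then of order $N-M+1$. The same number appears in the
spectral width $\sqrt{N-M+1}/N$ found there at full rank.

\section{Conclusions}\label{sec:concl}

Under KMS detailed balance, the least ratio of the extreme relaxation rates at rank $R\ge2$ equals the resistance
$B_R(\sigma)$ up to universal factors. In particular, a family of faithful states admits KMS generators of bounded
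rank and bounded ratio if and only if $B_2(\sigma)$ is bounded on it. In that case two jump operators are enough.

This shows how far the ensembles of Ref.~\cite{TCDZ} can be thinned out while all rates stay comparable. For a generic
state with bounded $p_1/p_N$, their $N^2$ jump operators can be reduced to order $N$, and no further, among Davies
generators. They can be reduced to two among KMS generators. For other states, such as products of many thermal qubits,
no choice of a polynomial (in the number of qubits) set of jump operators keeps the rates comparable.

Three questions remain open. First, our estimates hold up to constant factors, so they do not describe how $\kappa$
approaches $1$ at large rank. Second, for states with many resonances we have only lower bounds on
$\kappa_R^{\rm Dav}$. Third, our jump operators are defined in the eigenbasis of $\sigma$ and need not be local. It
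would be useful to know for which many-body states the same order of $\kappa$ can be reached by operators which are
easy to implement.

\section*{Appendices}
\appendix

\section{Known results used in the constructions}\label{app:tools}

\begin{itemize}
\item \textbf{Hardy inequality} \cite{Muckenhoupt,Miclo}. Let $\nu_j,v_j>0$ for $1\le j\le n$. For real
$y_0,\dots,y_n$,
\begin{equation}\label{Hardy}
 \sum_{j=1}^n\nu_j(y_j-y_0)^2\le4\max_k\Big(\sum_{j\ge k}\nu_j\sum_{j\le k}\frac1{v_j}\Big)
 \sum_{j=1}^nv_j(y_j-y_{j-1})^2 .
\end{equation}

\item \textbf{Expansion in symmetric groups} \cite{Kassabov}. The symmetric groups have generating sets of bounded size
whose Cayley graphs are uniform expanders. Every permutation is a product of two involutions, where the identity
counts as an involution. Hence there are universal $k_0$ and $\varepsilon_0>0$ such that every finite symmetric group
contains involutions $\tau_1,\dots,\tau_{k_0}$ with
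\begin{equation}\label{Kassabov}
 \sum_{a=1}^{k_0}\|\mathcal U(\tau_a)\xi-\xi\|^2\ge\varepsilon_0\|\xi-\xi_0\|^2
\end{equation}
for every unitary representation $\mathcal U$ and every vector $\xi$. Here $\xi_0$ is the projection of $\xi$ onto
the invariant vectors.

\item \textbf{Sparsification} \cite{BSS}. For any conductances $c$ on $n$ vertices there are conductances $c'$,
non-zero on at most $4n$ edges, with $\cE_c\le\cE_{c'}\le9\cE_c$. This is the theorem of Batson, Spielman and
Srivastava with their parameter $d=4$.
\end{itemize}

\section{Evaluation of the resistance}\label{app:B}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
(i) Since the $p_i$ decrease, $w_R(n)\le\frac{R-1}{b-1}w_b(n)\le2\lambda w_b(n)$. A sequence admissible for $B_b$
splits into $\lceil\log_bR\rceil\le2+\log_2\lambda$ subsequences admissible for $B_R$. Passing to a subsequence does
not decrease the prefactor in \eqref{BR}.

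(ii) Take $n_j=R^{j-1}n$ for $j\le k=1+\lfloor\log_R(n'/n)\rfloor$. Since $\sum_jw_R(n_j)\le1$, we have
$\sum_j1/w_R(n_j)\ge k^2$.

(iii) The lower bound is the case $k=1$. Taking $n=N-1$ shows that $\delta=\delta_R\le1$. If $F(n_j)\le\frac12$, then
$F(n_j)\ge(1+\delta)^{j-1}F(n_1)$ and $w_R(n_j)\ge\delta F(n_j)$. These $j$ contribute at most $2/\delta^2$ to
\eqref{BR}. For the other $j$ we have $1-F(n_k)\le(1-\delta)^{k-j}(1-F(n_j))$ and $w_R(n_j)\ge\delta(1-F(n_j))$. They
contribute at most $1/\delta^2$.

(iv) If $Rn_j\le N$, then $w_R(n_j)\ge(R-1)2^{j-1}n_1p_N$, while $F(n_1)\le n_1p_1$. Only the last window can have
$Rn_k>N$. In that case $w_R(n_k)=1-F(n_k)$, and it contributes at most $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Part (i) and the upper bound in (iii) follow from Proposition~\ref{prop:B}(iv). The lower bound in (iii) comes from
the window with $n=1$.

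For (ii) let $p_i\propto z^i$ with $0<z\le1$. If $2n\le N$, then $w_2(n)=z^nF(n)\ge(1-F(n))F(n)$. Otherwise
$w_2(n)=1-F(n)$. Thus $\delta_2\ge\frac12$ and $B_2\le13$.

For (iv), let $c$ denote positive constants depending on $\vartheta$. Let $Z$ be binomial with the probabilities
$\varphi_k=\binom mk\vartheta^k(1-\vartheta)^{m-k}$, and let $N_k=\sum_{t\le k}\binom mt$. Then
$F(N_k)=\Pr(Z\le k)$.

We have $N_{k+1}/N_k\ge(m-k)/(k+1)$. For large $m$ this exceeds $1+c$ whenever $k\le\vartheta m+\sqrt m$. Apply
Proposition~\ref{prop:B}(ii) with $n=N_{\lfloor\vartheta m\rfloor}$ and
$n'=N_{\lfloor\vartheta m+\sqrt m\rfloor}$. Here $\log(n'/n)\ge c\sqrt m$, and the prefactor is at least $c$ by the
central limit theorem. Hence $B_R\ge cm/\log^2R$. Bounded $m$ are covered by $B_R\ge1$.

For the converse, log-concavity of $\varphi$ implies that $\varphi_k/\Pr(Z\le k)$ decreases and
$\varphi_k/\Pr(Z\ge k)$ increases. Comparison with the mode gives
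\[
 \varphi_k\ge c\,m^{-1/2}\min\{\Pr(Z\le k),\Pr(Z\ge k)\}.
\]
Extend $F$ linearly between integers. For $N_{k-1}<x<N_k$ we have $F'(x)=\vartheta^k(1-\vartheta)^{m-k}$, and
\[
 xF'(x)=N_{k-1}F'(x)+F(x)-F(N_{k-1})\ge\frac{\vartheta}{1-\vartheta}\varphi_{k-1}+F(x)-F(N_{k-1})
 \ge\frac c{\sqrt m}\min\{F(x),1-F(x)\}.
\]
If $Rn<N$, the function $\log(F/(1-F))$ thus grows by at least $t=c\log R/\sqrt m$ between $n$ and $Rn$. This implies
$w_R(n)\ge(1-e^{-t})F(n)(1-F(n))$, which is also clear for $Rn\ge N$. So $\delta_R\ge\frac12(1-e^{-t})$, and
Proposition~\ref{prop:B}(iii) applies.
\end{proof}

\section{Conductances on the binary tree}\label{app:tree}

We prove Proposition~\ref{prop:tree}, writing $B=B_b(\sigma)$. Let $I_0,\dots,I_h$ be the complete layers. Then
$\mu_s>0$ for $s\le h$ and $\mu_s=0$ for $s>h$. With $p(I)=\sum_{i\in I}p_i$, monotonicity gives
\begin{equation}\label{mu}
 \mu_s\le p(I_s),\qquad p(I_{s+1})\le2\mu_s,\qquad p(I_0)=\mu_0 .
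\end{equation}
In particular, $|\mu|=\sum_s\mu_s$ lies in $[\frac13,1]$.

Divide $\{0,\dots,h\}$ into the groups $J_j=\{s\le h:\ j\ell\le s<(j+1)\ell\}$, for $0\le j\le\lfloor h/\ell\rfloor$.
Let $\nu_j=\sum_{s\in J_j}\mu_s$, and let $\nu_{\le j}$, $\nu_{\ge j}$ be the partial sums. Choose $j_*$ such that
$\nu_{\le j_*}$ and $\nu_{\ge j_*}$ are both at least $|\mu|/2$, and put $J_*=J_{j_*}$. For
$1\le j\le\lfloor h/\ell\rfloor$ define
\begin{equation}\label{v}
 v_j=\min_{(j-1)\ell\le a\le j\ell}(\mu_a+\dots+\mu_{a+\ell-1}).
\end{equation}
Note that $0<v_j\le\min\{\nu_{j-1},\nu_j\}$.

\medskip
\emph{Step 1: comparison with the resistance.} We claim that, for $u<k$ and $\eta=\min\{\nu_{\le u},\nu_{\ge k}\}$,
\begin{equation}\label{series}
 \eta\sum_{u<j\le k}\frac1{v_j}\le8B .
\end{equation}
Let $a_j$ attain the minimum in \eqref{v}, and put $n_j=2^{a_j+1}-1$. By \eqref{mu},
\[
 F(n_j)\ge\sum_{s\le a_j}\mu_s,\qquad 1-F(n_j)\ge\sum_{s>a_j}\mu_s,\qquad
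 w_b(n_j)\le\sum_{s=a_j+1}^{a_j+\ell}p(I_s)\le2v_j .
\]
For $u+1<j<k$, both $F(n_j)$ and $1-F(n_j)$ are therefore at least $\eta$. For $j\in\{u+1,k\}$, both are at least
$\eta-v_j$. Discard each of these two indices for which $v_j\ge\eta/2$. The discarded terms contribute at most $4$ to
\eqref{series}.

Every remaining index has $F(n_j),\,1-F(n_j)\ge\eta/2$, and in particular $n_j<N$. Moreover $a_{j+2}\ge a_j+\ell$, so
$n_{j+2}\ge bn_j$. The remaining indices of either parity thus give a sequence admissible for $B_b$, and contribute
at most $4(B-1)$. This proves \eqref{series}.

It follows that
\begin{equation}\label{median}
 \nu_{j_*}\ge\frac1{96B}.
\end{equation}
Indeed, this is clear if $\nu_{j_*}\ge|\mu|/4$. Otherwise $\nu_{\le j_*-1}\ge|\mu|/4\ge\frac1{12}$, and we use
\eqref{series} with $u=j_*-1$, $k=j_*$, together with $v_{j_*}\le\nu_{j_*}$.

\medskip
\emph{Step 2: conductances between layers.} For $s\ne t$ in the same group $J_j$, put $\gamma_{st}=\mu_s\mu_t/\nu_j$.

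To join $J_{j-1}$ and $J_j$, place intervals of lengths $\mu_0,\dots,\mu_h$ side by side, starting at $0$. The two
groups meet at $z=\nu_{\le j-1}$. For $s\in J_{j-1}$ and $t\in J_j$, let $\gamma_{st}=\gamma_{ts}$ be the measure of
the set of $y\in[z-v_j,z)$ such that $y$ lies in interval $s$ and $y+v_j$ lies in interval $t$. These numbers sum to
$v_j$, and their row and column sums are at most $\mu_s$ and $\mu_t$. By \eqref{v} we have
$v_j\le\mu_{s+1}+\dots+\mu_{s+\ell}$, so $\gamma_{st}=0$ for $t>s+\ell$.

All other $\gamma_{st}$ are zero. Thus $\sum_t\gamma_{st}\le3\mu_s$, and $\gamma_{st}=0$ for $|s-t|>\ell$.

Let $g_0,\dots,g_h$ be real. Let $\bar g_j$ be their $\mu$-weighted mean on $J_j$, and let
$V_j=\sum_{s\in J_j}\mu_s(g_s-\bar g_j)^2$. Then $V_j$ is exactly the part of $\cE_\gamma(g)$ inside $J_j$. Also
\[
 v_j(\bar g_j-\bar g_{j-1})^2\le3\Big(V_{j-1}+V_j+\sum_{s\in J_{j-1},\,t\in J_j}\gamma_{st}(g_s-g_t)^2\Big),
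\]
so $\sum_jv_j(\bar g_j-\bar g_{j-1})^2\le6\cE_\gamma(g)$. Apply \eqref{Hardy} on each side of $j_*$. By the choice of
$j_*$, the tail mass in \eqref{Hardy} is the smaller of the two masses in \eqref{series}. Hence
$\sum_j\nu_j(\bar g_j-\bar g_{j_*})^2\le192B\,\cE_\gamma(g)$. By \eqref{median},
$\bar g_{j_*}^2\le96B\sum_{s\in J_*}\mu_sg_s^2$. Since $\sum_s\mu_sg_s^2=\sum_j(V_j+\nu_j\bar g_j^2)$, we conclude that
\begin{equation}\label{layers}
 \sum_s\mu_sg_s^2\lesssim B\Big(\cE_\gamma(g)+\sum_{s\in J_*}\mu_sg_s^2\Big).
\end{equation}

\medskip
\emph{Step 3: conductances between indices.} For $s<t\le h$, join each $i\in I_t$ to its ancestor
$i^{(s)}=\lfloor i/2^{t-s}\rfloor\in I_s$ with the conductance $2^{-t}\gamma_{st}$. For $2\le i\le N$, add the
conductance $p_i$ to the edge between $i$ and $\lfloor i/2\rfloor$. This defines $c$.

An index is joined to at most $\ell$ ancestors and at most $2+\dots+2^\ell$ descendants, so its degree is at most
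$3b$. At $i\in I_s$ the conductances of the first kind sum to $2^{-s}\sum_t\gamma_{st}\le3q_s\le3p_i$. Those of the
second kind sum to at most $p_i+p_{2i}+p_{2i+1}\le3p_i$. This proves (i).

Let $g_s$ be either the mean of $f$ on $I_s$ for all $s\le h$, or its root mean square on $I_s$ for all $s\le h$. All
indices in $I_s$ have equally many descendants in $I_t$. By Jensen's inequality in the first case and the triangle
inequality in the second,
\[
 (g_s-g_t)^2\le2^{-t}\sum_{i\in I_t}(f_i-f_{i^{(s)}})^2 .
\]
In both cases $\cE_\gamma(g)\le\cE_c(f)$. For the means, $V_{j_*}\le\cE_\gamma(g)$ proves (iii).

For the root mean squares, $\mu_sg_s^2=q_s\sum_{i\in I_s}f_i^2$. If $i\le N$ lies in $I_{s+1}$, then $I_s$ is complete
and $p_i\le q_s$. Therefore
\[
 \sum_ip_if_i^2\le p_1f_1^2+2\sum_{i=2}^Np_i(f_i-f_{\lfloor i/2\rfloor})^2+2\sum_{i=2}^Np_if_{\lfloor i/2\rfloor}^2
 \le2\cE_c(f)+5\sum_s\mu_sg_s^2 .
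\]
Together with \eqref{layers}, this proves (ii). \qed

\section{Reduction to two jump operators}\label{app:two}

We prove Proposition~\ref{prop:two}. One jump operator will perform all transitions at once. The other will destroy
the coherences through which these transitions could interfere. Constants $C_m$ may change from line to line.

Write $S_\alpha=\sum_is_i^\alpha E_{\tau_\alpha i,i}$, where we may assume that $\tau_\alpha i=i$ if $s_i^\alpha=0$.
Define a symmetric matrix by $S_{ij}=\max_\alpha|(S_\alpha)_{ij}|$. Every non-zero entry of $S_\alpha$ equals the
corresponding entry of $S$ up to sign. Entrywise comparison gives $\|S\sigma^{-1/2}\|\le\sqrt6\,m$, so
$\|T_S\|\le12m^2$.

The graph of $S$ has degree at most $m$. Hence it has a colouring $\chi_0$ with at most $m^2+1$ colours in which
distinct indices at distance at most two get different colours. Refine it to
\[
 \chi(i)=\Big(\chi_0(i),\ \big(\chi_0(\tau_\alpha i),\,\sgn s_i^\alpha\big)_{\alpha\le m}\Big),\qquad \sgn0=0 .
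\]
Number the values of $\chi$ by $1,2,\dots$; there are at most $C_m$ of them. The two jump operators are
\[
 L_1=S\sigma^{-1/2},\qquad L_2=\sum_i\chi(i)E_{ii}.
\]
Both are covered by Proposition~\ref{prop:single}. The sum of the two generators has the form
\[
 \cE'(X)=\cE_S(X)+\frac12\sum_{i,j}(\chi(i)-\chi(j))^2|X_{ij}|^2\le C_m\|X\|_2^2 .
\]
Let $Y$ be obtained from $X$ by deleting the entries with $\chi(i)\ne\chi(j)$. Then
$\cE'(X)\ge\cE_S(X)+\frac12\|X-Y\|_2^2$.

We claim that $\cE_{S_\alpha}(Y)\le\cE_S(Y)$. Let $Z$ be any real symmetric matrix supported in the support of $S$.
If $i\ne j$ have the same colour, then $(Z^2)_{ij}=0$. So only the diagonal of the matrix $G$ of
Proposition~\ref{prop:single} contributes to $\cE_Z(Y)$. With $y_{ij}=Y_{ij}/\sqrt{d_id_j}$,
\begin{equation}\label{EZ}
 \cE_Z(Y)=\frac12\sum_{i,j,k}\Big(\frac{Z_{ki}^2}{p_i}+\frac{Z_{kj}^2}{p_j}\Big)|Y_{ij}|^2
 -\sum_{\substack{\chi(i)=\chi(j)\\ \chi(k)=\chi(l)}}Z_{ki}Z_{lj}\,\overline{y_{kl}}\,y_{ij}.
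\end{equation}
Let $S'$ be $S$ with the entries in the support of $S_\alpha$ deleted. The first sum in \eqref{EZ} for $Z=S$ is
clearly the sum of those for $S_\alpha$ and $S'$.

Consider a non-zero term of the second sum for $Z=S$ in which $(S_\alpha)_{ki}\ne0$. Then $k=\tau_\alpha i$. Since
$\chi(i)=\chi(j)$, the number $s_j^\alpha$ is non-zero and has the sign of $s_i^\alpha$. Also
$\chi_0(\tau_\alpha j)=\chi_0(k)=\chi_0(l)$. Both $\tau_\alpha j$ and $l$ are within distance one of $j$, so
$l=\tau_\alpha j$. Thus $S_{ki}S_{lj}=(S_\alpha)_{ki}(S_\alpha)_{lj}$. The same argument applies if
$(S_\alpha)_{lj}\ne0$. There are therefore no cross terms between $S_\alpha$ and $S'$, and
$\cE_S(Y)=\cE_{S_\alpha}(Y)+\cE_{S'}(Y)$. Since $\cE_{S'}\ge0$, the claim follows.

All the forms are non-negative and bounded by $C_m\|\cdot\|_2^2$. Hence
\[
 \cE_{S_\alpha}(X)\le2\cE_{S_\alpha}(Y)+C_m\|X-Y\|_2^2\le2\cE_S(Y)+C_m\|X-Y\|_2^2
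 \le4\cE_S(X)+C_m\|X-Y\|_2^2\le C_m\,\cE'(X).
\]
Summing over $\alpha$ completes the proof. \qed

\end{document}
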